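# Replay Without Independence: Finite-Sample Causal Effect Bounds from Logarithmically Many Runs of Any Stochastic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic algorithms often couple their users through budgets, inventories, auctions or shared seeds. We study the conditional treatment-averaged causal effect (C-TACE) when such an algorithm can be replayed but is otherwise unknown. Propensities are unlogged, overlap may fail, and the assignments of the $n$ users may depend on each other in any way. We show that minimizing an inverse-frequency score over subsets of the replays gives a confidence interval that is valid at every sample size for every algorithm. We also bound its distance from the sharp identified interval. If dependence is weak and the non-deterministic propensities stay away from zero and one, $O(\log n)$ replays make this distance $O(n^{-1/2})$. A second interval has the same universal validity and, under independent assignment, matches an oracle Wald interval to any fixed tolerance. Order $\log n$ replays are necessary, and intervals whose width ignores the outcomes need order $\sqrt n$.

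## 1 Introduction

A platform that selects content with a stochastic algorithm is running an experiment. Athey et al. (2026) use this randomization to identify the C-TACE, the average effect among users whose content has a larger feature value than the alternative they could have received. Anonymous (2027) treats the case where propensities are unlogged and some assignments are deterministic. That paper replays the algorithm, bounds the C-TACE by the roots of two functions, and proves asymptotic coverage.

Its inference requires a separate, independent coin for each user. An advertiser's budget, a limited stock or a matching lottery violates this requirement, and coverage can then collapse. Suppose that one fair coin gives all users the higher feature or all users the lower one. With $M$ replays and probability $(1-2^{-M})/2$, the untrimmed interval concentrates on the mean observed outcome, as if every counterfactual outcome were zero.

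Existing methods for dependent assignment need more than a few replays can supply. Wald intervals need joint assignment probabilities and a central limit theorem (Aronow & Samii, 2017). Recent finite-sample intervals are derived for specified designs (Sandoval et al., 2026; Freidling, 2026). Worst-case error can be optimized for a general design, but with polynomially many draws (Chen et al., 2020). Nor can independence be checked first. We show that $o(\sqrt n)$ replays cannot distinguish independent fair coins from algorithms under which root-$n$ estimation is impossible.

Our main finding is that the dependence does not have to be known, bounded or learned. The contributions are as follows.

- **Coverage for every algorithm.** One interval, with no tuning parameter, is valid for every joint law of assignments, every sample size and every replay count (Theorem 2). The construction also covers average effects in network experiments.
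- **Root-$n$ width from $O(\log n)$ replays.** The interval adapts to the unknown strength of dependence and to the unknown overlap boundary (Theorem 3).
- **No first-order price for this robustness.** A second universally valid interval also uses $O(\log n)$ replays. When assignments happen to be independent, it matches the Wald interval of an oracle who knows this and knows the propensities and the variance (Theorem 4).
- **Matching limits.** The logarithmic replay count cannot be reduced. Intervals whose width is set by the assignments alone need exponentially more replays (Theorem 5).

Section 2 gives the model. Sections 3 and 4 construct and analyze the interval, and Section 5 treats efficiency and the replay budget. Related work and all proofs are in the appendix.

## 2 Causal Framework and Data Mechanism

### 2.1 Basic setting and scientific question

Unit $i\in[n]$ has two candidate treatments with distinct feature values. Its outcome is $y_i^+\in[0,1]$ under the higher-feature candidate and $y_i^-\in[0,1]$ under the lower one. Candidates and potential outcomes are fixed and arbitrary.

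A *run* of the algorithm produces a vector $Z\in\{0,1\}^n$, where $Z_i=1$ means that unit $i$ receives its higher-feature candidate. The deployed run is $Z^0$, and the observed outcomes are $Y_i=Z_i^0y_i^++(1-Z_i^0)y_i^-$.

**Scientific question.** What was the average effect on the users who were actually given their higher-feature candidate? The target is

$$
\tau=\frac{\sum_i Z_i^0\,(y_i^+-y_i^-)}{\sum_i Z_i^0},
$$

with $\tau=0$ if the denominator vanishes. This is the finite-population C-TACE. In the i.i.d. model of Anonymous (2027), it differs from the population C-TACE by $O_p(n^{-1/2})$.

### 2.2 Coupled assignment and replay

**Assumption 1 (Replay of the whole algorithm).** The deployed run $Z^0$ and the replays $Z^1,\dots,Z^M$ are independent draws from one unknown law $\mathcal D$ on $\{0,1\}^n$.

Nothing is assumed about $\mathcal D$. The analyst sees the outcomes $Y_i$ and the feature selected for each unit in each run. A collection of runs *resolves* a unit if both of its features appear. For a resolved unit the analyst knows every $Z_i^j$. For an unresolved unit, even membership in the target group is hidden.

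Write $Q_i=\mathbb P(Z_i=1)$, and let $\mathcal I=\{i:0<Q_i<1\}$ be the overlap population. An interval $C$ is *honest* if $\mathbb P(\tau\in C)\ge1-\alpha$ for every $\mathcal D$ and all candidates and outcomes.

## 3 Identification and Bounds under Non-overlap

The root functions of Anonymous (2027) reduce the problem to inference on one total. For $S\subseteq[n]$, put $\theta_S=\sum_{i\in S}y_i^-$ and

$$
\begin{aligned}
F_-(t;S)&=\sum_{i\in S}(Y_i-tZ_i^0)+\sum_{i\notin S}\min\{0,Y_i-1-t\},\\
F_+(t;S)&=\sum_{i\in S}(Y_i-tZ_i^0)+\sum_{i\notin S}\max\{0,Y_i-t\}.
\end{aligned}
$$

Both functions are nonincreasing in $t$, and they are observable when every unit of $S$ is resolved. Define the intervals

$$
\mathcal C(S;a,b)=\{t\in[-1,1]:F_-(t;S)\le b,\ F_+(t;S)\ge a\},
\qquad
\mathcal C^*(\gamma)=\mathcal C(\mathcal I;\theta_{\mathcal I}-n\gamma,\theta_{\mathcal I}+n\gamma).
$$

**Proposition 1 (Reduction to a total).** The following hold for every realization.

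1. If $a\le\theta_S\le b$, then $\tau\in\mathcal C(S;a,b)$.
2. If $S\subseteq\mathcal I$ and $g\ge0$, then $\mathcal C(S;\theta_S-g,\theta_S+g)\subseteq\mathcal C^*\big((g+2|\mathcal I\setminus S|)/n\big)$.
3. If $\bar d=n^{-1}\sum_{i\in\mathcal I}Z_i^0>0$, then $\mathcal C^*(0)$ is an interval $[L^*,U^*]$, and $\mathcal C^*(\gamma)\subseteq[L^*-\gamma/\bar d,\ U^*+\gamma/\bar d]$.

The interval $[L^*,U^*]$ is the finite-population form of the sharp bound of Anonymous (2027). It is the uncertainty left by deterministic units when everything about the other units is known. We measure a confidence interval by its *excess*

$$
\mathcal E(C)=\inf\{\gamma\ge0:C\subseteq\mathcal C^*(\gamma)\}.
$$

By part 3, $C$ extends at most $\mathcal E(C)/\bar d$ beyond each sharp endpoint.

## 4 Replay-Aware Inference under Arbitrary Dependence

### 4.1 The worst-subset bound

Let $\mathcal R$ be the set of units resolved by the $M+1$ runs. Put $r=\lfloor\alpha(M+1)/2\rfloor$ and $O_i^j=1-Z_i^j$. For $J\subseteq[M]$ with $|J|=r$, define

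$$
T_J(y)=\sum_{i\in\mathcal R}y_i\,\frac{(r+1)\,O_i^0}{1+\sum_{j\in J}O_i^j}. \tag{1}
$$

This is the inverse-frequency estimator of Fattorini (2006), computed from the replays in $J$. It uses $y_i$ only where $O_i^0=1$, so $T_J(y^-)$ is observable. We take its least favorable value over $J$.

**Algorithm 1 (Worst-subset replay interval).**

1. Find the resolved set $\mathcal R$.
2. Compute $\underline\theta=\min_JT_J(y^-)$ and $\overline\theta=|\mathcal R|-\min_JT_J(1-y^-)$.
3. Report $C_M=\mathcal C(\mathcal R;\underline\theta,\overline\theta)$.

For large $M$, one can replace $\sum_{j\in J}O_i^j$ by $\sum_j\lambda_jO_i^j$ and minimize over $\lambda\in[0,1]^M$ with $\sum_j\lambda_j=r$. This is a convex program, and it gives an interval $\widetilde C_M\supseteq C_M$.

**Theorem 2 (Coverage for every algorithm).** *For all $n$, $M$ and $\mathcal D$,*

$$
\mathbb P(\underline\theta>\theta_{\mathcal R})\le\frac r{M+1},\qquad
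\mathbb P(\overline\theta<\theta_{\mathcal R})\le\frac r{M+1}.
$$

*Hence $C_M$ and $\widetilde C_M$ are honest. Exchangeability of the runs suffices.*

The proof is a counting argument. Take any $r+1$ runs, and let each in turn act as the deployed run with the others as its replays. The resulting estimates average to at most the true total. So at most $r$ runs can overestimate against every subset, and the deployed run is unlikely to be one of them.

### 4.2 Distance from the sharp bound

Two quantities govern the width, and the algorithm uses neither. Dependence and weak overlap are measured by

$$
\kappa_p=\sup_{\|v\|_2\le1}\Big\|\sum_iv_i(Z_i-Q_i)\Big\|_{L^p},
\qquad
G(\nu)=\frac1n\,\#\{i:0<\min(Q_i,1-Q_i)<\nu\}.
$$

Deterministic units do not count toward $G$. The number $\kappa_2^2$ is the largest eigenvalue of $\operatorname{Cov}(Z)$.

**Theorem 3 (Width for every algorithm).** *Suppose $r\ge1$. For every $\mathcal D$ and every $\nu\in(0,1/2]$, with $p=8\nu^{-1}\log(4e/\alpha)$,*

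$$
\mathbb E\,\mathcal E(C_M)\le\frac{514\,\kappa_p}{\nu^2\sqrt n}+3G(\nu)+4(1-\nu)^r, \tag{2}
$$

$$
\mathbb E\,\mathcal E(\widetilde C_M)\le\frac{6\,\kappa_2}{\sqrt{\alpha\nu^3n}}+3G(\nu)+\frac4{\nu r}. \tag{3}
$$

Hoeffding's inequality and the triangle inequality give the following values for $p\ge2$.

| Assignment law | Bound on $\kappa_p$ | Reason |
|---|---|---|
| Independent units | $\sqrt p$ | Hoeffding's inequality |
| Negatively associated, such as complete or stratified randomization | $\sqrt{2p}$ | Split $v$ by sign |
| Dependency graph of maximum degree $g-1$ | $\sqrt{pg}$ | Split $v$ into $g$ color classes |
| Independent, then conditioned on an event of probability $a$ | $2a^{-1/p}\sqrt p$ | Change measure and recenter |

Suppose $G(\nu)=0$ for a fixed $\nu$, with any number of deterministic units. Then

$$
M=\Big\lceil\frac{\log n}{\alpha\nu}+\frac2\alpha\Big\rceil
$$

replays make the last term of (2) at most $4/\sqrt n$. In the first two rows of the table, the excess is then of order $\sqrt{\log(e/\alpha)/n}$. In the third it is $\sqrt g$ times larger, although the graph is never supplied or estimated. For fixed $\alpha$ and $\nu$, the number of subsets at this $M$ is polynomial in $n$.

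**Other estimands.** Let $O_i^j$ indicate that unit $i$ receives a given exposure in run $j$, under any known exposure mapping. Replace $\mathcal R$ by $[n]$, and replace $y^-$ by the outcomes under that exposure. The proof of Theorem 2 shows that $[\underline\theta,\overline\theta]/n$ covers the mean potential outcome. If all exposure probabilities are at least $\nu$, the proof of Theorem 3 bounds its expected length by the right side of (2) without the $G$ term. Differences of two such intervals, each built with $\alpha/2$, cover average treatment and spillover effects.

## 5 Efficiency under a Replay Budget

### 5.1 Matching the oracle Wald interval

Universal validity might be expected to cost a constant factor in width. It does not.

Fix any predictions $\mu_i\in[0,1]$ of $y_i^-$ in advance, for example $\mu_i=1/2$, and put $x_i=y_i^--\mu_i$. Consider an oracle who knows that assignments are independent, and who knows $Q_i$ and $Z_i^0$ on $\mathcal I$. The oracle's augmented inverse-propensity estimator and its variance $n\sigma^2$ are

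$$
\widehat\theta_{\rm or}=\sum_{i\in\mathcal I}\Big(\mu_i+\frac{O_i^0x_i}{1-Q_i}\Big),
\qquad
\sigma^2=\frac1n\sum_{i\in\mathcal I}\frac{Q_i}{1-Q_i}\,x_i^2.
$$

Give the oracle $\sigma$ as well. With $z=\Phi^{-1}(1-\alpha/2)$, set

$$
C_{\rm or}(\epsilon)=\mathcal C\big(\mathcal I;\ \widehat\theta_{\rm or}-(z\sigma+\epsilon)\sqrt n,\ \widehat\theta_{\rm or}+(z\sigma+\epsilon)\sqrt n\big).
$$

The Wald interval is $C_{\rm or}(0)$. Its coverage is only asymptotic, and it relies on independence.

**Theorem 4 (Oracle width with universal coverage).** *Fix $\alpha,\epsilon\in(0,1)$ and $\nu\in(0,1/2]$. There are constants $c_0,n_0$ and an interval $C^\dagger$, computed in polynomial time from at most $c_0\log n$ replays, with the following properties.*

1. *$C^\dagger$ is honest for every $n$.*
2. *If $n\ge n_0$, assignments are independent across units and $G(\nu)=0$, then for all outcomes*
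$$
\mathbb P\{C^\dagger\subseteq C_{\rm or}(\epsilon)\}\ge1-\epsilon.
$$

The construction bounds the tail frequency of the estimation error by a polynomial in the unknown outcomes. That polynomial is a total over small sets of units, so the counting argument applies to it too. The data can therefore certify a near-normal critical value when it is correct, and will rarely certify it when it is wrong.

### 5.2 How many replays are necessary

**Theorem 5 (Limits of replay).** *Let $\alpha\le1/8$, and let $C$ be an honest interval based on $M$ replays, with length $|C|$.*

1. *For some independent assignment law with all $Q_i\in[1/3,2/3]$ and some outcomes,*
$$
\mathbb P\Big\{|C|\ge n^{-1}\big\lfloor n(4e)^{-(M+1)}\big\rfloor\Big\}\ge\frac14.
$$
2. *Suppose $n/g\ge32$ clusters of size $g$ are assigned by independent fair coins. For some outcomes, $\mathbb P\{|C|\ge\frac14\sqrt{g/n}\}\ge1/4$, whatever the value of $M$.*
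3. *Suppose $n\ge4$ and $|C|$ is a function of the selected features alone. Under independent fair coins,*
$$
\mathbb P\Big\{|C|\ge\frac1{725(M+1)}\Big\}\ge\frac15.
$$

In all three cases overlap holds for every unit, so none of this width comes from non-identification. Part 1 and Theorem 3 show that honest root-$n$ inference takes $\Theta(\log n)$ replays. Part 2 shows that the factor $\sqrt g$ is necessary. Part 3 covers every method that learns the design from replays and then attaches a worst-case error bound to an estimator. Such methods need $\Omega(\sqrt n)$ replays to reach root-$n$ width.

## 6 Discussion

Finite-sample inference on heterogeneous average effects does not require a description of the randomization. The ability to rerun it is enough. For weakly dependent algorithms, the number of runs needed has the same order as when independence is known.

The results have limits. The powers of $\nu$ in Theorem 3 are not optimized, and Algorithm 1 is not claimed to be optimal for each individual $\mathcal D$. The construction in Theorem 4 has large constants and a running time of high polynomial degree, so it shows what is attainable and is not intended for direct use. We report no experiments. Finally, all guarantees require the replays to have the same law as the deployed run.

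## A Related Work

**Replay and non-overlap.** Athey et al. (2026) introduce the C-TACE and obtain weights by replay. Susmann et al. (2026) bound average effects without overlap. The closest work is Anonymous (2027), from which we take the observation model, the root functions and the centered replay weight of Appendix D.

**General designs.** Fattorini (2006) proposed the estimator (1), whose bias is known to decay geometrically in the number of replicates. Aronow & Samii (2017) apply it to network experiments and obtain asymptotic intervals under local dependence. Chen et al. (2020) use sample access to an arbitrary design to come within a factor $\pi/2$ of the best worst-case mean squared error among semilinear estimators.

Monte Carlo randomization tests (Dwass, 1957; Borusyak & Hull, 2023) are valid for any design, but they test sharp hypotheses such as constant effects. Rigdon & Hudgens (2015), Sandoval et al. (2026) and Freidling (2026) allow heterogeneous effects under specified designs. Austern & Mackey (2022) combine finite-sample validity with asymptotically normal width for independent data. To our knowledge, no earlier interval combines heterogeneous effects, unknown and unrestricted dependence, finite-sample coverage, and root-$n$ width from logarithmically many draws.

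**Proof ideas.** Counting exceptional indices in an exchangeable sample is the method of Barber et al. (2021). Hartigan (1969) and Kuchibhotla et al. (2024) form intervals from order statistics of subsample estimates, using independent observations. Our subsets consist of replays, which carry no outcomes. The reflection $y\mapsto1-y$ is the mirroring device discussed by Sandoval et al. (2026). Identity (4) is a without-replacement form of geometric resampling (Neu & Bartók, 2013). Spending part of $\alpha$ on a preliminary certificate follows Berger & Boos (1994). Part 1 of Theorem 5 uses standard moment matching, as in Wu & Yang (2019).

## B Proofs of Identification and Coverage

**Proof of Proposition 1.** Put $f_i(t)=Z_i^0(y_i^+-y_i^--t)=Y_i-y_i^--tZ_i^0$. Then $\sum_if_i(\tau)=0$ and

$$
\min\{0,Y_i-1-t\}\le f_i(t)\le\max\{0,Y_i-t\}.
$$

The outer terms differ by at most $2$ for $t\in[-1,1]$. The function $F_\pm(t;S)-\theta_S$ is $\sum_if_i(t)$ with each term outside $S$ replaced by its upper or lower bound. This proves parts 1 and 2.

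For $S=\mathcal I$, these two functions are continuous, nonnegative at $-1$ and nonpositive at $1$. They decrease at rate at least $n\bar d$. Their unique roots are $L^*$ and $U^*$, and the slope bound gives part 3. ∎

**Lemma 6 (Counting).** *Let runs $0,\dots,M$ be exchangeable. For each $(r+1)$-set $\mathcal K$ of runs and each $j\in\mathcal K$, let $E(j,\mathcal K)$ be an event, defined by a rule that commutes with relabeling the runs. Suppose that $\bigcap_{j\in\mathcal K}E(j,\mathcal K)=\emptyset$ for every $\mathcal K$. Then*

$$
\mathbb P\Big\{\bigcap_{\mathcal K\ni0}E(0,\mathcal K)\Big\}\le\frac r{M+1}.
$$

*Proof.* Call $j$ exceptional if $E(j,\mathcal K)$ occurs for all $\mathcal K\ni j$. A set of $r+1$ exceptional runs would contradict the hypothesis, so there are at most $r$. By exchangeability, all $M+1$ runs are equally likely to be exceptional. ∎

**Proof of Theorem 2.** Fix $y\ge0$. For $j\in\mathcal K$, let

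$$
T^j_{\mathcal K}(y)=\sum_{i\in\mathcal R}y_i\,\frac{(r+1)O_i^j}{\sum_{l\in\mathcal K}O_i^l},\qquad 0/0=0,
$$

so that $T^0_{J\cup\{0\}}=T_J$. Averaging gives

$$
\frac1{r+1}\sum_{j\in\mathcal K}T^j_{\mathcal K}(y)=\sum_{i\in\mathcal R}y_i\,\mathbf 1\Big(\sum_{l\in\mathcal K}O_i^l>0\Big)\le\sum_{i\in\mathcal R}y_i.
$$

The set $\mathcal R$ is unchanged by relabeling. Lemma 6 therefore applies to $E(j,\mathcal K)=\{T^j_{\mathcal K}(y)>\sum_{\mathcal R}y_i\}$. Taking $y=y^-$ and $y=1-y^-$ proves the two inequalities. Since $2r/(M+1)\le\alpha$, Proposition 1 gives honesty. ∎

## C Replay Identities and the Width Bound

From now on, $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable. Write $\operatorname{avg}_{J,h}$ for the average over the $h$-element subsets $A$ of $J$.

**Lemma 7 (Subset expansion).** *If $|J|=r$ and $o_j\in\{0,1\}$, then*

$$
\frac{r+1}{1+\sum_{j\in J}o_j}=\sum_{h=0}^r\operatorname{avg}_{J,h}\prod_{j\in A}(1-o_j). \tag{4}
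$$

*If $h\le r$, $p\ge1$, and $\|X_A\|_p\le x$ for all $h$-element sets $A\subseteq[M]$, then*

$$
\mathbb E\max_{|J|=r}\ \operatorname{avg}_{J,h}|X_A|\le(eM/r)^{h/p}\,x. \tag{5}
$$

*Proof.* Order $J$ at random, and consider the position of the first $j$ with $o_j=1$, taken as $r+1$ if there is none. With $c=\sum_Jo_j$, each of the $r-c$ zeros precedes all the ones with probability $1/(c+1)$. The mean position is thus $(r+1)/(c+1)$. The right side of (4) is the tail-sum formula for the same mean.

For (5), Jensen's inequality bounds the $p$-th power of the maximum by $\binom rh^{-1}\sum_{|A|=h}|X_A|^p$, where the sum runs over subsets of $[M]$. Now use $\binom Mh/\binom rh\le(eM/r)^h$. ∎

**Proof of Theorem 3.** Since $r\ge1$, we have $M/r\le4/\alpha$. Put $\rho=1-\nu$ and $\mathcal G=\{i:\nu\le Q_i\le\rho\}$.

*Step 1: reduction to $\mathcal G$.* Let $T_J^{\mathcal G}$ be (1) with the sum taken over $\mathcal G$. For $y\in[0,1]^n$, put

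$$
D(y)=\Big[\sum_{i\in\mathcal G}y_i-\min_JT_J^{\mathcal G}(y)\Big]_+.
$$

All weights in (1) are nonnegative, and an unresolved unit would have weight $0$ or $1$. Also $\mathcal R\subseteq\mathcal I$ almost surely. Hence $\sum_{\mathcal R}y_i-\min_JT_J(y)\le D(y)+nG(\nu)$.

A unit of $\mathcal G$ is unresolved with probability $Q_i^{M+1}+(1-Q_i)^{M+1}\le\rho^M$. So $\mathbb E|\mathcal I\setminus\mathcal R|\le nG(\nu)+n\rho^M$. Part 2 of Proposition 1 gives

$$
\mathbb E\,\mathcal E(C_M)\le\frac2n\sup_y\mathbb ED(y)+3G(\nu)+2\rho^M. \tag{6}
$$

The same holds for $\widetilde C_M$, with the minimum in $D$ taken over $\lambda$. The remaining steps use only that $Q_i\le\rho$ on $\mathcal G$.

*Step 2: units missed by $h$ runs.* Write $\kappa=\kappa_p$ and $\beta=1-\nu/2$. Let

$$
U_h=\sum_{i\in\mathcal G}y_i\prod_{j=1}^hZ_i^j,\qquad u_h=\|U_h\|_p.
$$

Given the first $h-1$ runs, $U_h=\langle v,Z^h\rangle$ for a vector with $\|v\|_2^2\le U_{h-1}$ and $\langle v,Q\rangle\le\rho U_{h-1}$. Therefore

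$$
u_h\le\rho u_{h-1}+\kappa\sqrt{u_{h-1}}\le\beta u_{h-1}+\frac{\kappa^2}{2\nu},
\qquad\text{so}\qquad
u_h\le n\beta^h+\frac{\kappa^2}{\nu^2}.
$$

The telescoping identity

$$
U_h-\mathbb EU_h=\sum_{s=1}^h\ \sum_{i\in\mathcal G}y_i\Big(\prod_{j=1}^{s-1}Z_i^j\Big)(Z_i^s-Q_i)\,Q_i^{h-s}
$$

and the same conditioning give

$$
\|U_h-\mathbb EU_h\|_p\le\kappa\sum_{s=1}^h\rho^{h-s}\sqrt{u_{s-1}}. \tag{7}
$$

*Step 3: proof of (2).* Put $H_A=\sum_{\mathcal G}y_iO_i^0\prod_{j\in A}Z_i^j\ge0$. By (4),

$$
T_J^{\mathcal G}(y)=\sum_{h=0}^r\operatorname{avg}_{J,h}H_A.
$$

Let $L$ be the number of $h\in\{0,\dots,r\}$ with $n\beta^h\ge\kappa^2/\nu^2$. We bound the score from below by dropping the terms with $h\ge L$. The retained terms have total mean

$$
\sum_{i\in\mathcal G}y_i(1-Q_i^L)\ge\sum_{i\in\mathcal G}y_i-n\rho^L.
$$

If $L=r+1$, the loss $n\rho^L$ is at most $n\rho^r$. Otherwise it is at most $\min\{n,\kappa^2/\nu^2\}\le\kappa\sqrt n/\nu$.

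For $|A|=h<L$, the variable $H_A$ is the difference between a copy of $U_h$ and a copy of $U_{h+1}$. Also $u_s\le2n\beta^s$ for $s\le h$. Since $\rho\le\sqrt\beta$ and $\beta\ge3/4$, inequality (7) yields

$$
\|H_A-\mathbb EH_A\|_p\le4\kappa\sqrt n\,(h+1)\beta^{h/2}.
$$

The choice of $p$ ensures $(eM/r)^{1/p}\le e^{\nu/8}\le\beta^{-1/4}$. By (5) and $\beta^{1/4}\le1-\nu/8$,

$$
\mathbb ED(y)\le n\rho^r+\frac{\kappa\sqrt n}\nu+4\kappa\sqrt n\sum_{h\ge0}(h+1)\beta^{h/4}\le n\rho^r+\frac{257\,\kappa\sqrt n}{\nu^2}.
$$

Substituting into (6) proves (2).

*Step 4: proof of (3).* Put $\pi_i=1-Q_i\ge\nu$. Apply the tangent bound $1/x\ge1/\pi_i-(x-\pi_i)/\pi_i^2$ at $x=(1+\sum_j\lambda_jO_i^j)/(r+1)$. The relaxed score is then at least

$$
\sum_{i\in\mathcal G}\frac{y_iO_i^0}{\pi_i}-\frac1{r+1}\sum_{i\in\mathcal G}\frac{O_i^0}{\pi_i^2}-\frac1{r+1}\sum_j\lambda_j\zeta_j,
\qquad
\zeta_j=\sum_{i\in\mathcal G}\frac{y_iO_i^0(O_i^j-\pi_i)}{\pi_i^2}.
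$$

The first sum has mean $\sum_{\mathcal G}y_i$ and standard deviation at most $\kappa_2\sqrt n/\nu$. The second term has expected size at most $n/(\nu r)$. For the third, conditioning on $Z^0$ gives $\mathbb E\zeta_j^2\le\kappa_2^2n/\nu^3$, and every feasible $\lambda$ satisfies $|\sum_j\lambda_j\zeta_j|\le(r\sum_j\zeta_j^2)^{1/2}$. Thus

$$
\mathbb ED(y)\le3\kappa_2\sqrt{\frac n{\alpha\nu^3}}+\frac n{\nu r}.
$$

Combine this with (6) and $\rho^M\le1/(\nu r)$. ∎

## D Construction and Proof of the Oracle Interval

**Lemma 8 (Polynomial tail bound).** *For each $z'>z$, there are $\eta\in(0,\alpha/8)$ and a polynomial $\varphi$ such that $\varphi(t)\ge\mathbf 1(|t|\ge z')$ on $\mathbb R$ and*

$$
\mathbb E\varphi(cW)\le\alpha-5\eta\qquad\text{for all }c\in[0,1],
$$

*where $W$ is standard normal.*

*Proof.* Take a continuous $g:\mathbb R\to[0,1]$ that vanishes for $|t|\le(z+z')/2$ and equals $1$ for $|t|\ge z'$. Define $\eta$ by $\mathbb P\{|W|>(z+z')/2\}=\alpha-8\eta$, and take $R\ge\max\{z',\eta^{-1/2}\}$.

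The periodic extension $g_R$ of $g|_{[-R,R]}$ is continuous and at most $g$. Choose a trigonometric polynomial $f$ with $g_R\le f\le g_R+\eta$. Then $f(t)+t^2/R^2$ dominates the indicator, and its mean at $cW$ is at most $\alpha-6\eta$.

For some constant $a$, we have $|f^{(d)}|\le a^{d+1}$ for all $d$. For even $d$, let $\varphi(t)$ be the Taylor polynomial of $f$ of degree $d-1$, plus $a^{d+1}t^d/d!+t^2/R^2$. This exceeds $f(t)+t^2/R^2$ by an amount between $0$ and $2a^{d+1}t^d/d!$. Since $\mathbb EW^d/d!=2^{-d/2}/(d/2)!$, the extra mean is at most $\eta$ for large $d$. ∎

### D.1 Construction

**Constants.** Note that $\sigma\le\nu^{-1/2}$ when $G(\nu)=0$. Choose $\delta>0$ so that

$$
(z+\delta)(\sigma+\delta)+2\delta\le z\sigma+\epsilon\qquad\text{for all }\sigma\in[0,\nu^{-1/2}]. \tag{8}
$$

Apply Lemma 8 with $z'=z+\delta$, and let $d\ge2$ bound the degree of $\varphi$. Let $\mathcal S$ be the set of positive multiples of $\delta$ up to $\nu^{-1/2}+\delta$. In this appendix, put

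$$
r=\lceil2d\nu^{-d}\log n\rceil,\qquad m=r\lceil|\mathcal S|/\eta\rceil,\qquad\Lambda=em/r,\qquad b=d\lceil4\nu^{-d}\log\Lambda\rceil.
$$

The numbers $\Lambda$ and $b$ do not depend on $n$. A constant $K\ge1/\eta$ is chosen at the end of the proof. We take $n_0$ large enough that $bm\le\delta\sqrt n$ for $n\ge n_0$, and report $[-1,1]$ for $n<n_0$.

**Runs.** Form groups $k=0,\dots,K$, each with one lead run and $m$ further runs. The lead of group $0$ is the deployed run. Draw $m$ more runs, called *witnesses*, and label them $1,\dots,m$. This uses $K+(K+2)m=O(\log n)$ replays.

**Estimator.** Let $Z_{ki}$ be the assignment of unit $i$ in the lead of group $k$. Let $H_{ki}$ count its ones in the further runs of that group. Define

$$
a_{ki}=Z_{ki}\mathbf 1(H_{ki}<m)-(1-Z_{ki})\frac{H_{ki}}{m+1-H_{ki}},
\qquad
\Delta_k=\frac1{\sqrt n}\sum_ia_{ki}x_i.
$$

We have $|a_{ki}|\le m$, and $a_{ki}=0$ unless group $k$ resolves $i$. Hence $a_{ki}$ is observable. Each of its two terms has mean $Q_i(1-Q_i^m)$, by the identity $\binom mh\frac h{m+1-h}=\binom m{h-1}$. So $\mathbb Ea_{ki}=0$.

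Let $\mathcal R_0$ be the set resolved by group $0$, and put

$$
\widehat\theta=\sum_{i\in\mathcal R_0}\{\mu_i+(1-a_{0i})x_i\}.
$$

This is observable, because $a_{0i}=1$ for $i\in\mathcal R_0$ with $Z_i^0=1$. Its error is $\theta_{\mathcal R_0}-\widehat\theta=\sqrt n\,\Delta_0$.

**Certificate.** Let $\mathcal R_*$ be the set of units resolved by at least one of the groups $1,\dots,K$. A *cell* is a nonempty subset $I\subseteq\mathcal R_*$ with $|I|\le d$. For $s\in\mathcal S$, expand in the variables $x_i$:

$$
\frac1K\sum_{k=1}^K\varphi(\Delta_k/s)=\varphi(0)+\sum_Iv_I. \tag{9}
$$

Here $v_I$ collects the monomials whose variables are indexed exactly by $I$.

For the deployed run and the witnesses, put $O_I^j=\prod_{i\in I}O_i^j$. We say that run $j$ *covers* $I$ if $O_I^j=1$. The analyst knows $v_I$ whenever the deployed run covers $I$.

For an $r$-set $J$ of witnesses, let $B_J$ be a smallest set of units that meets every cell left uncovered by all runs in $J\cup\{0\}$. Ties are broken lexicographically. Define

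$$
\Psi_J(s)=\varphi(0)+\sum_{I:\,I\cap B_J=\emptyset}v_I\,\frac{(r+1)O_I^0}{1+\sum_{j\in J}O_I^j}.
$$

*Accept* $s$ if $|B_J|\le b$ and $\Psi_J(s)\le\alpha-2\eta$ for every $J$. With $\widehat s$ the smallest accepted value, report

$$
C^\dagger=\mathcal C\big(\mathcal R_0;\ \widehat\theta-(z'\widehat s+\delta)\sqrt n,\ \widehat\theta+(z'\widehat s+\delta)\sqrt n\big).
$$

If no value is accepted, report $[-1,1]$. There are at most $2^m=n^{O(1)}$ sets $J$, at most $n^d$ cells, and at most $n^b+1$ sets of size at most $b$. The running time is therefore polynomial.

### D.2 Honesty

Call $s$ *unsafe* if more than $(\alpha-2\eta)K$ of $|\Delta_1|,\dots,|\Delta_K|$ exceed $z's+\delta$. Condition on groups $1,\dots,K$. This fixes the cells, the $v_I$ and the unsafe values, and it leaves the deployed run and the witnesses exchangeable.

Fix an unsafe $s$ and any $r+1$ of these runs. Their deleted set $B$ does not depend on which of them acts as the deployed run. Suppose $|B|\le b$. Every cell disjoint from $B$ is covered by one of these runs. So the average of the $r+1$ versions of $\Psi$ equals (9), evaluated with $x_i=0$ on $B$.

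Setting these $x_i$ to zero changes each $\Delta_k$ by at most $bm/\sqrt n\le\delta$. Since $s$ is unsafe and $\varphi\ge\mathbf 1(|\cdot|\ge z')$, the average exceeds $\alpha-2\eta$. The $r+1$ runs therefore cannot all pass the acceptance test for this set. If $|B|>b$, none of them passes.

By Lemma 6, $s$ is accepted with probability at most $r/(m+1)\le\eta/|\mathcal S|$. So the probability of accepting any unsafe value is at most $\eta$.

If $\widehat s$ is safe and $\tau\notin C^\dagger$, then $|\Delta_0|>z'\widehat s+\delta$ by Proposition 1. In that case at most $(\alpha-2\eta)K$ indices $k\ge1$ satisfy $|\Delta_k|\ge|\Delta_0|$. The $\Delta_k$ are i.i.d., so this last event has probability at most

$$
\frac{(\alpha-2\eta)K+1}{K+1}\le\alpha-\eta.
$$

The total error probability is at most $\alpha$.

### D.3 Width under independent assignment

Assume independence and $G(\nu)=0$. Fix $s\in\mathcal S$ with $\sigma\le s\le\sigma+\delta$, and put $\rho=1-\nu^d$. All limits below are uniform in the outcomes and propensities. The constants $C_p$ depend only on $p,\alpha,\epsilon,\nu$, and in particular not on $K$.

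We use two standard inequalities for $p\ge2$.

- Martingale differences satisfy $\|\sum_iD_i\|_p\le C_p(\sum_i\|D_i\|_p^2)^{1/2}$ (Burkholder, 1973).
- If a function $f$ of $n$ independent variables changes by at most $c$ when any one variable changes, then $\|f-\mathbb Ef\|_p\le C_pc\sqrt n$ (McDiarmid, 1989).

*Step 1: the center.* We have $\mathbb P(\mathcal R_0\ne\mathcal I)\le n(1-\nu)^m\to0$.

For $i\in\mathcal I$, let $a_i^*=Z_i^0-O_i^0Q_i/(1-Q_i)$, so that $\theta_{\mathcal I}-\widehat\theta_{\rm or}=\sum_{\mathcal I}a_i^*x_i$. By Hoeffding's inequality, $|H_{0i}/m-Q_i|\le m^{-1/4}$ outside an event of probability at most $2e^{-2\sqrt m}$. Together with $|a_{0i}|\le m$, this gives $\max_i\|a_{0i}-a_i^*\|_p\to0$ for each fixed $p$.

The differences $a_{0i}-a_i^*$ are independent and centered. By Chebyshev's inequality,

$$
\mathbb P\big(\mathcal R_0=\mathcal I,\ |\widehat\theta-\widehat\theta_{\rm or}|\le\delta\sqrt n\big)\to1. \tag{10}
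$$

The variables $\xi_i=a_{1i}x_i$ are independent and centered, with bounded moments of each order. Thus $\Delta_1$ has variance $\sigma^2+o(1)$, and its cumulant of order $l\ge3$ is $O(n^{1-l/2})$. By Lemma 8,

$$
\mathbb E\varphi(\Delta_1/s)\le\alpha-5\eta+o(1). \tag{11}
$$

*Step 2: the deleted sets are small.* The union of a maximal disjoint family of uncovered cells meets every uncovered cell. So if $|B_J|>b$, there are $b/d$ disjoint cells covered by no run in $J$.

A fixed subset of $\mathcal I$ of size at most $d$ is missed by all of $J$ with probability at most $\rho^r$, independently for disjoint subsets. A union bound gives

$$
\mathbb P\big(\max_J|B_J|>b\big)\le\Lambda^r(n^d\rho^r)^{b/d}\le\Lambda^re^{-\nu^drb/(2d)}\le\Lambda^{-r}\to0. \tag{12}
$$

*Step 3: weighted sums of cells.* Let $I$ range over all nonempty subsets of $\mathcal I$ of size at most $d$. Expansion (9) gives $v_I=0$ when $I\not\subseteq\mathcal R_*$. For fixed weights $w_I\in[0,1]$, put

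$$
V(w)=\sum_Iw_Iv_I,\qquad[w]=\sum_In^{-|I|}w_I.
$$

We claim that

$$
\|V(w)\|_p\le C_p[w]^{1/2},\qquad
\|V(w)-\mathbb EV(w)\|_p\le C_p\big([w]/K\big)^{1/2},\qquad
|\mathbb Ev_I|\le C_2\,n^{-|I|}. \tag{13}
$$

The variable $V(w)$ is an average of $K$ i.i.d. terms. Each term is a linear combination, with bounded coefficients, of boundedly many sums of the form

$$
\sum_{i_1,\dots,i_u\text{ distinct}}w_{\{i_1,\dots,i_u\}}\prod_{t=1}^u\big(\xi_{i_t}/\sqrt n\big)^{l_t},\qquad l_t\ge1,\quad\sum_tl_t\le d.
$$

Suppose that $g$ of the exponents equal $1$, and fix the other $u-g$ indices. Each fixed factor has $L^p$ norm at most $C_p/n$. The remaining sum is independent of these factors, and it is a multilinear form of degree $g$ in independent centered variables.

Group the monomials of this form by their largest index, and apply Burkholder's inequality inductively in $g$. Its norm is at most $C_p(n^{-g}\sum w^2)^{1/2}$, where the sum is over the $g$ free indices.

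Minkowski's inequality and Cauchy–Schwarz over the fixed indices now bound the whole sum by $C_p(n^{-u}\sum_{|I|=u}w_I^2)^{1/2}\le C_p[w]^{1/2}$. This proves the first claim. Burkholder's inequality across the $K$ groups gives the second. A monomial has mean zero unless $g=0$, which gives the third.

*Step 4: all witness subsets at once.* For a set $A$ of $h$ witnesses and a set $B$ of units, let

$$
w_I^A=O_I^0\prod_{j\in A}(1-O_I^j),\qquad w_I^{A,B}=w_I^A\,\mathbf 1(I\cap B\ne\emptyset).
$$

These weights are independent of the $v_I$, so (13) applies conditionally on them. By (4),

$$
\Psi_J(s)=\varphi(0)+\sum_{h=0}^r\operatorname{avg}_{J,h}\big\{V(w^A)-V(w^{A,B_J})\big\}.
$$

Write $V_h=\mathbb EV(w^A)$ and

$$
X_A=|V(w^A)-V_h|+\max_{|B|\le b}|V(w^{A,B})|.
$$

When all $|B_J|\le b$, we have

$$
\max_J\Psi_J(s)\le\varphi(0)+\sum_{h=0}^rV_h+\sum_{h=0}^r\max_J\operatorname{avg}_{J,h}X_A. \tag{14}
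$$

With $\pi_I=\prod_{i\in I}(1-Q_i)\ge\nu^d$, the deterministic part of (14) equals

$$
\varphi(0)+\sum_I\mathbb Ev_I\,\{1-(1-\pi_I)^{r+1}\}=\mathbb E\varphi(\Delta_1/s)+O(\rho^r).
$$

By (11), this is at most $\alpha-3\eta$ for large $n$.

It remains to bound $X_A$. Changing all the assignments of one unit changes $[w^A]$ and $\sum_Iw_I^A\,\mathbb Ev_I$ by $O(1/n)$. Both are therefore within $C_pn^{-1/2}$ of their means in $L^p$. Since $\mathbb E[w^A]\le d\rho^h$, the second bound in (13) gives

$$
\|V(w^A)-V_h\|_p\le C_p\big(K^{-1/2}\rho^{h/2}+n^{-1/4}\big).
$$

Also $[w^{A,B}]\le bd/n$, and there are at most $n^b$ nonempty sets $B$ with $|B|\le b$. By the first bound in (13), the maximum over $B$ has $L^p$ norm at most $C_pn^{b/p-1/2}$.

Choose a constant $p\ge4b$ with $\Lambda^{1/p}\rho^{1/2}<1$ and $\Lambda^{r/p}\le n^{1/8}$. This is possible because $r=O(\log n)$. Then $\|X_A\|_p\le C_p(K^{-1/2}\rho^{h/2}+n^{-1/4})$. By (5), applied to the $m$ witnesses, the last sum in (14) has mean at most

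$$
C_pK^{-1/2}+C_p(r+1)n^{-1/8}.
$$

Now choose $K$ so that this is at most $\eta\epsilon/2$ for large $n$. By Markov's inequality and (12), $s$ is accepted with probability at least $1-\epsilon/2-o(1)$.

On that event $\widehat s\le\sigma+\delta$. Equations (8) and (10) then give $C^\dagger\subseteq C_{\rm or}(\epsilon)$ with probability at least $1-\epsilon$, once $n_0$ is large enough. This proves Theorem 4. ∎

## E Information Limits

We prove Theorem 5. Throughout, the features are $0$ and $1$, and $y_i^+=0$. An honest interval keeps its coverage when the algorithm and the outcomes are drawn from a prior.

**Part 1.** Put $N=M+1$ and $q_k=1/3+k/(3N)$ for $0\le k\le N$. Lagrange interpolation gives numbers $\ell_k$ with $f(1)=\sum_k\ell_kf(q_k)$ for every polynomial $f$ of degree at most $N$. They satisfy

$$
\sum_k\ell_k=1,\qquad|\ell_k|\le\frac{(2N)^N}{k!\,(N-k)!},\qquad S:=\sum_k|\ell_k|\le\frac{(4N)^N}{N!}\le(4e)^N.
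$$

Hence the probability measures

$$
P_0=\frac1S\sum_k|\ell_k|\,\delta_{q_k},\qquad
P_1=\frac1S\,\delta_1+\frac1S\sum_k(|\ell_k|-\ell_k)\,\delta_{q_k}
$$

have the same first $N$ moments.

Draw the $Q_i$ independently from $P_0$ or $P_1$, assign the units independently, and set $y_i^-=\mathbf 1(Q_i=1)$. Every observed outcome is zero, and the $N$ runs have the same law under both priors. The data therefore have one common law.

Under $P_0$ we have $\tau=0$, so $0\in C$ with probability at least $1-\alpha$. Under $P_1$ we have $\tau\le-n^{-1}\#\{i:Q_i=1\}$. This count is binomial, and it is at least $\lfloor n/S\rfloor$ with probability at least $1/2$. So $\inf C\le-\lfloor n/S\rfloor/n$ with probability at least $1/2-\alpha$.

Both events concern only the data, and they occur together with probability at least $1/2-2\alpha\ge1/4$. Some propensity vector in the support of $P_0^{\otimes n}$ attains this probability.

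**Part 2.** Let $k=n/g$. Give each cluster an independent fair bit as its common value of $y^-$. Conditional on the data, with $k_1\ge1$ clusters in the target group, $-k_1\tau$ is $\operatorname{Bin}(k_1,1/2)$. Each atom of this law has mass at most $k_1^{-1/2}$.

If $k_1\ge16$ and $|C|<1/(4\sqrt k)$, the conditional coverage is at most $(k_1|C|+1)k_1^{-1/2}\le1/2$. This event therefore has probability at most $2\alpha\le1/4$. Since $\mathbb P(k_1\ge16)\ge1/2$, the claimed bound holds on average over the outcomes, and so for some outcomes.

**Part 3.** Put $N=8(M+1)^2$ and $\delta=1/(64\sqrt N)$. Draw a list $z^1,\dots,z^N$ of independent uniform vectors in $\{0,1\}^n$. Consider the algorithm that outputs a uniformly chosen entry of this list.

The $M+1$ runs use distinct indices with probability at least $15/16$. Averaged over the list, their law is thus within $1/16$ of independent fair coins in total variation.

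Draw independent fair signs $s_1,\dots,s_N$ and a uniform angle $U$, and set

$$
y_i^-=\frac12+\frac12\cos\Big(U+\delta\sum_{l=1}^Ns_l(2z_i^l-1)\Big).
$$

Let $a$ be the index of the deployed run. Put $U'=U-\delta s_a$ modulo $2\pi$, and $\zeta_i=\delta\sum_{l\ne a}s_l(2z_i^l-1)$. The argument of the cosine is $U'+\zeta_i$ where $y_i^-$ is observed, and $U'+\zeta_i+2\delta s_a$ on the target group.

The angle $U'$ is uniform and independent of the signs, the list and the run indices. Hence $s_a$ remains a fair sign given $U'$, the other signs, the list and the run indices. These variables determine the data. Let $\tau_+$ and $\tau_-$ be the values of $\tau$ for the two values of $s_a$. Honesty implies that $C$ contains both with probability at least $1-2\alpha\ge3/4$. Their distance is

$$
|\tau_+-\tau_-|=\sin(2\delta)\,\Big|\operatorname{avg}_{i:z_i^a=1}\sin(U'+\zeta_i)\Big|.
$$

We have $|\sin U'|\ge1/2$ with probability $2/3$. The target group is empty with probability at most $1/16$. Given the list and $a$, each $|\zeta_i|$ has mean at most $\delta\sqrt N=1/64$. So the average of $|\zeta_i|$ over the target group exceeds $1/4$ with probability at most $1/16$.

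When $|\sin U'|\ge1/2$ and neither exception occurs,

$$
|\tau_+-\tau_-|\ge\frac{\sin(2\delta)}4\ge\frac\delta4\ge\frac1{725(M+1)}.
$$

The length $|C|$ depends only on the runs. Under independent fair coins, it is therefore at least this large with probability at least $2/3-1/4-3/16>1/5$. ∎
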